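# The Smallest Deformations Detected by Graph Convolutional Networks on Large Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Convolutional Networks (GCNs) are known to be stable to deformations of a random graph model. We ask how large a deformation must be before some network responds to it more than to a redrawing of the graph. For translation-invariant models with $n$ nodes and average degree $\delta\gtrsim\log n$, and networks that see $r$ hops, the critical amplitude is $\max(n^{-1/4}\delta^{-r/2},n^{-1/2})$, up to a factor $n^{o(1)}$. For models with constant degree function and $(\delta\log n)^r=n^{o(1)}$, we compute the best signal-to-noise ratio with its sharp constant. It is an explicit sum over trees, it is attained by a plain GCN, and no other average of $r$-hop features does better. The starting point is a non-asymptotic stability bound that involves neither the weights of the network nor the regularity of the kernel.

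## 1 Introduction

Stability to deformations is a classical explanation for the success of convolutional representations [3], and it has several analogues on graphs [4]. Keriven, Bietti and Vaiter [1] give it a geometric meaning by deforming the latent space of a random graph. They bound the change in the output of a GCN by the size of the deformation plus a sampling error of order $\delta^{-1/2}$, where $\delta$ is the average degree. Their experiments show side by side the effect of a deformation and the effect of redrawing the edges.

This comparison suggests a question: *for which deformations can the first effect exceed the sampling noise?* Bounds proportional to the norms of the weights cannot answer it, since rescaling a network changes both effects by the same factor. We therefore study their ratio, and maximize it over all networks of a given depth.

If the deformation changes the edge density to first order, counting edges detects it down to amplitude $n^{-1/2}$, and no test can go lower. The situation is different when the deformation breaks a symmetry of the model. This is always the case for a translation-invariant kernel and the uniform measure, the setting in which [1] recovers the Euclidean theory. There the answer depends strongly on depth and sparsity.

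**Outline and contributions.** Section 2 defines the optimal signal-to-noise ratio. In Section 3 we show that it is *quadratic* in the amplitude of a symmetry-breaking deformation, for every model and every $n$ (Theorem 1). In Section 4 we compute it for models with constant degree function (Theorem 2). We deduce the gain brought by each hop, and show that telling two deformations apart can require amplitude $n^{-1/(2k)}\delta^{-r/2}$ for any $k\geq3$. We then find the critical exponent for deeper networks (Theorem 3). When $\delta\asymp\log n$, reaching amplitude $n^{-1/2+o(1)}$ takes $(\frac12+o(1))\log n/\log\log n$ hops.

**Related work on GCNs.** The power of GCNs to separate two given models is studied in [2, 5]. Dan [6] shows that finitely many tree statistics have no power against degree-preserving changes of a regular model. The deformations considered here do change the degrees, and we quantify how well this can be exploited. For node classification, the effect of depth is analyzed for polynomial filters in [7], and for a statistically derived message-passing rule in [8], where a Kesten–Stigum dichotomy appears. We are not aware of earlier work that optimizes the response to a deformation over all networks.

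**Related work on testing.** Comparing a change of mean with a standard deviation is the usual criterion in the study of low-degree polynomial tests [9, 10]. That approach was extended to pairs of structured models in [11], with sharp thresholds in [13]. Those bounds restrict the degree of the statistic, whereas a ReLU network has unbounded degree in the adjacency matrix. Our bounds use locality alone.

We borrow several ideas. Choosing one of two independent copies of each data point is a classical symmetrization, used in this form in [15]. Orthogonal expansions that involve the latent variables are used in [12], and non-backtracking counts are standard in community detection [14]. Rates $n^{-1/(2k)}$ caused by matching moments are familiar from mixtures [17] and multi-reference alignment [16], from which we adapt the example in Corollary 2.

## 2 Preliminaries

**Notations.** Inner products and norms of functions are those of $L^2(P)$ unless indicated. The number of edges of a tree $T$ is $|T|$, and its leaves are its nodes of degree one. We write $\mathcal T_r$ for the set of unlabelled trees with at least one edge and radius at most $r$. The ball $B_r(v)$ is the labelled subgraph induced by the nodes within distance $r$ of $v$, and $|B_r(v)|$ is its number of nodes.

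**Random graphs.** A model consists of a probability $P$ on a space $\mathcal X$ and a symmetric measurable kernel $W:\mathcal X^2\to[0,1]$. The latent variables $x_1,\dots,x_n$ are i.i.d. from $P$. Given these, the edges are independent with $a_{ij}\sim\mathrm{Ber}(\alpha_nW(x_i,x_j))$, where $\alpha_n\le1$. Only the graph is observed. We set
$$d_{W,P}=\int W(\cdot,y)\,dP(y),\qquad \delta=n\alpha_n\sup d_{W,P},$$
and always assume $\delta\ge1$. In a *torus model*, $P$ is uniform on $(\mathbb R/2\pi\mathbb Z)^d$ and $W(x,y)=w(x-y)$.

**Deformations.** Following [1], a deformation $\tau$ replaces $P$ by $P_\tau=(\mathrm{Id}-\tau)_\sharp P$. Composing $W$ with $\mathrm{Id}-\tau$ instead gives the same random graph. We write
$$dP_\tau/dP=1+g_\tau,\qquad N_P(\tau)=\|g_\tau\|_\infty .$$
Only this density matters in our proofs, so the results also cover, for example, changes of community sizes in a block model. On a torus, if $\tau=th$ for a smooth vector field $h$, the change of variables formula gives
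$$g_\tau=t\operatorname{div}h+O(t^2)\quad\text{uniformly.}\tag{1}$$
We use $\mathbb E_\tau$ for the deformed model, and $\mathbb E$, $\mathrm{Var}$, $\mathrm{sd}$ for the undeformed one.

**Graph Convolutional Networks.** Let $L=D^{-1/2}AD^{-1/2}$, where $D$ is the degree matrix and rows of isolated nodes are zero. We use the architecture of [1] with the ReLU $\rho$ and the normalized degrees $Z^{(0)}=A1_n/(n\alpha_n)$ as input:
$$Z^{(\ell+1)}=\rho\Big(\sum_{k\le k_\ell}L^kZ^{(\ell)}\Theta_k^{(\ell)}+1_nb_\ell^\top\Big).$$
The output $\bar\Phi$ is an affine function of the last layer, averaged over the nodes. The network has *range* $r$ if $1+\sum_\ell k_\ell\le r$.

A statistic is *$r$-local* if it has the form $F=\sum_vF_v(B_r(v))$ for arbitrary functions $F_v$. GCNs of range $r$ are $r$-local. So are mean-pooled networks with attention, subgraph features or node identifiers, as long as each node sees $r$ hops.

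**Signal-to-noise ratio.** With the convention $0/0=0$, define
$$\mathrm{SNR}_r(\tau,\tau')=\sup_{F\ r\text{-local}}\frac{|\mathbb E_\tau F-\mathbb E_{\tau'}F|}{\mathrm{sd}(F)},\qquad \mathrm{SNR}_r(\tau)=\mathrm{SNR}_r(\tau,0).$$
Restricting the supremum to GCNs of range $r$ defines $\mathrm{SNR}^{\rm GCN}_r\le \mathrm{SNR}_r$. Vector outputs, with $\mathrm{Var}F=\mathbb E\|F-\mathbb EF\|^2$, give the same suprema, as one sees by summing over coordinates.

A sequence of scalar networks *separates* $\tau$ from $\tau'$ if its standard deviations under both models are negligible compared to the difference of its means. By Chebyshev's inequality, thresholding the output is then a test with vanishing error.

## 3 Stability for all weights

Let a compact group act measurably on $\mathcal X$, preserving $P$ and $W$. Denote by $\bar g_\tau$ the average of $g_\tau$ over the group.

**Theorem 1 (Quadratic stability).** *For every model and all $n,r\ge1$, if $4(6\delta)^rN_P(\tau)^2\le1$, then*
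$$\mathrm{SNR}_r(\tau)\le\sqrt n\,\|\bar g_\tau\|+8\sqrt n\,(6\delta)^r\,N_P(\tau)^2 .$$

**Discussion.** In a torus model $\bar g_\tau=0$. Every deformation with $N_P(\tau)\ll n^{-1/4}(6\delta)^{-r/2}$ therefore moves every network of range $r$ by a vanishing fraction of its own noise. The same holds for a model with a single mirror symmetry, if $g_\tau=tg_1+O(t^2)$ with $g_1\neq0$ odd. The kernel may be discontinuous and may depend on $n$.

For comparison, the $\chi^2$-divergence between the two laws of $(x_1,\dots,x_n)$ is at most $e^{nN_P(\tau)^2}-1$. Hence, for all $r$,
$$\mathrm{SNR}_r(\tau)^2\le e^{nN_P(\tau)^2}-1,\tag{2}$$
and no test of any kind has power when $N_P(\tau)\ll n^{-1/2}$.

**Nonlinear readouts.** The signal-to-noise ratio also controls the whole distribution of the output, in the Wasserstein distance $\mathcal W_2$.

**Proposition 1.** *Let $F$ be $r$-local with values in any Euclidean space, with $\|F_v\|\le1$. Let $Q_\tau$ be the law of $F/n$ under the deformation $\tau$. If $N_P(\tau),N_P(\tau')\le\varepsilon$, then for a universal constant $C$,*
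$$\mathcal W_2(Q_\tau,Q_{\tau'})\le \frac{C(6n\alpha_n)^{3r}}{\sqrt n}\Big(\mathrm{SNR}_r(\tau,\tau')+\sqrt\varepsilon\Big).$$

Suppose that $(6n\alpha_n)^r=n^{o(1)}$ and that the last factor is polynomially small. Then a readout applied after pooling cannot tell the models apart, even with a Lipschitz constant as large as $n^{1/2+o(1)}$.

## 4 Detection thresholds

In this section $(P,W)$ is fixed, while $\alpha_n$, $r$ and the deformations may depend on $n$. We assume that the degree function is constant, as it is for torus models and symmetric block models:
$$d_{W,P}\equiv\bar w>0.\tag{A}$$
Let $K=W/\bar w$. The normalized Laplacian operator of [1] is then $\mathcal Lf=\int K(\cdot,y)f(y)\,dP(y)$. For $T\in\mathcal T_r$, define
$$\mu_T(\tau)=\int\prod_{uv\in T}K(x_u,x_v)\prod_{u\text{ leaf}}g_\tau(x_u)\prod_{u\text{ not a leaf}}\big(1+g_\tau(x_u)\big)\prod_u dP(x_u),$$
and set
$$\mathcal D_r(\tau,\tau')^2=\sum_{T\in\mathcal T_r}\frac{\delta^{|T|}}{|\mathrm{Aut}\,T|}\big(\mu_T(\tau)-\mu_T(\tau')\big)^2 .$$

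**Theorem 2 (Optimal signal-to-noise ratio).** *Assume (A), $(\delta\log n)^r=n^{o(1)}$, and $N_P(\tau),N_P(\tau')\le n^{-\beta}$ for a fixed $\beta>0$. Then both $\mathrm{SNR}_r(\tau,\tau')$ and $\mathrm{SNR}^{\rm GCN}_r(\tau,\tau')$ equal*
$$(1+o(1))\sqrt n\,\mathcal D_r(\tau,\tau')+o(1).$$
*If this quantity diverges, a sequence of GCNs of range $r$ separates $\tau$ from $\tau'$.*

**Discussion.** The theorem covers bounded and polylogarithmic degrees, with any $r=o(\log n/\log\log n)$. In this regime, counting cycles or using node identifiers does not even improve the leading constant of a plain GCN. The optimal network computes a weighted sum of centred tree counts.

**Detecting one deformation.** Near the threshold, only paths contribute.

**Corollary 1.** *Under the assumptions of Theorem 2 with $\beta>1/6$,*
$$\mathrm{SNR}_r(\tau)=(1+o(1))\Big(\frac n2\sum_{\ell=1}^{2r}\delta^\ell\langle g_\tau,\mathcal L^\ell g_\tau\rangle^2\Big)^{1/2}+o(1).$$

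For example, take $\tau(x)=t\sin x$ on the circle, and write $\mathcal L\cos(j\,\cdot)=\lambda_j\cos(j\,\cdot)$, with $\lambda_1\ne0$. By (1), the best network has signal-to-noise ratio $1+o(1)$ at the amplitude
$$t_r=\Big(\frac n8\sum_{\ell=1}^{2r}(\delta\lambda_1^2)^\ell\Big)^{-1/4}.$$
Below the Kesten–Stigum value $\delta\lambda_1^2=1$, depth gains only a constant factor. Above it, each further hop asymptotically divides the detectable amplitude by $|\lambda_1|\sqrt\delta$.

**Comparing two deformations.** Two deformations may each be easy to detect and yet be hard to tell apart. On the circle, let $\mathrm{Id}-\tau_\pm$ be the inverse of $x\mapsto x+t\big(\sin x\pm\frac{\sin((k-1)x)}{k-1}\big)$. Then $\|\nabla\tau_\pm\|_\infty\asymp t$ and $g_{\tau_\pm}=t(\cos x\pm\cos((k-1)x))$.

**Corollary 2.** *Fix $k\ge3$ and $r\ge1$. Assume $\lambda_1\lambda_{k-1}\ne0$, $\delta=n^{o(1)}$ and $0<t\le n^{-\beta}$ for a fixed $\beta>0$. Then $\mathcal D_r(\tau_+,\tau_-)\asymp t^k\delta^{kr/2}$. The threshold for separating $\tau_+$ from $\tau_-$ is therefore $t\asymp n^{-1/(2k)}\delta^{-r/2}$.*

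**Deep networks.** Finally, we let each node see a polynomial number of other nodes.

**Theorem 3 (Critical exponent).** *Consider a torus model and a smooth vector field $h$ with $\mathcal L\operatorname{div}h\neq0$. Let $\tau=n^{-\beta}h$ with $\beta>0$. Assume $\delta\gtrsim\log n$ and $\delta^r=n^{\gamma+o(1)}$ for some $\gamma\in[0,\infty)$, and put*
$$\beta^*=\min\Big(\frac14+\frac\gamma2,\ \frac12\Big).$$
*If $\beta>\beta^*$, then $\mathrm{SNR}_r(\tau)\to0$. If $\beta<\beta^*$, a sequence of GCNs of range $r$ separates $\tau$ from $0$.*

Take $\delta\asymp\log n$ as in [1]. Networks of fixed depth stop at amplitude $n^{-1/4+o(1)}$. The exponent then improves linearly with the range, and reaches the information-theoretic limit (2) at $r\sim\log n/(2\log\log n)$.

## 5 Conclusion and outlooks

We have determined how small a deformation of a translation-invariant model a GCN can detect, as a function of depth and sparsity. Three limitations remain. The exact formula needs a constant degree function; for other models we only prove the upper bound of Theorem 1. The optimal GCNs are wide and depend on $n$, and we make no claim about training. Finally, our bounds do not cover virtual nodes or readouts of unlimited precision.

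---

# Supplementary material

Appendix A sets up the symmetrization behind the upper bounds. Appendix B proves the results of Section 3. Appendices C and D prove the two halves of Theorem 2, and Appendix E derives the thresholds. The two external results that we use are stated in Appendix F.

## A Notations and the doubled graph

Write $g=g_\tau$ and $g_S=\prod_{i\in S}g(x_i)$. Expanding the likelihood ratio $\prod_i(1+g(x_i))$ gives
$$\mathbb E_\tau F-\mathbb EF=\sum_{\emptyset\ne S\subset[n]}\mathbb E[Fg_S].\tag{3}$$

Let $\hat G$ be drawn from the undeformed model on the $2n$ nodes $[n]\times\{\pm1\}$, with the same $\alpha_n$. We call $(i,+1)$ and $(i,-1)$ the *copies* of $i$. Let $\sigma\in\{\pm1\}^n$ be uniform and independent of $\hat G$ and its latent variables. The *selected* nodes $(i,\sigma_i)$ induce a graph $G^\sigma$ on $[n]$, which follows the undeformed model for each value of $\sigma$. Functions of a graph and its latent variables are evaluated on $G^\sigma$.

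Given $\hat G$, a statistic has a Fourier expansion $F(\sigma)=\sum_U\hat F(U)\sigma_U$, where $\sigma_U=\prod_{i\in U}\sigma_i$. Let $\sigma^J$ be $\sigma$ with the signs in $J$ flipped, and put
$$\partial_SF=\sum_{J\subset S}(-1)^{|J|}F(\sigma^J)=2^{|S|}\sum_{U\supset S}\hat F(U)\sigma_U .\tag{4}$$

A set $U\subset[n]$ is *local* if some ball of radius $r$ in $\hat G$ contains a copy of each of its elements. Let $b$ be the largest size of a ball of radius $r$ in $\hat G$. A function $R$ of a graph and its latent variables is *centred on $S$* if, for each $i\in S$, it has mean zero given all latent variables and edges that do not involve $i$. Since $\int g\,dP=0$, the function $g_S$ is centred on $S$.

**Lemma 1.** *Let $F$ be $r$-local.*

*(a) $\hat F(U)=0$ unless $U$ is local, and $\mathbb E\sum_{U\ne\emptyset}\hat F(U)^2\le\mathrm{Var}F$.*

*(b) If $R$ is bounded and centred on $S$, then $\mathbb E[FR]=\mathbb E[(\partial_SF)R]$.*

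*(c) For $j\ge1$ and any bounded random variables $R_S$,*
$$\Big|\mathbb E\sum_{|S|=j}(\partial_SF)R_S\Big|^2\le\mathrm{Var}(F)\ \mathbb E\Big[(4b)^j\sum_{|S|=j}R_S^2\Big].$$

*Proof.* (a) Write $F=\sum_{(v,s)}1\{\sigma_v=s\}F_v$. The term $(v,s)$ depends only on the ball of radius $r$ around $(v,s)$ in $\hat G$, and on the signs of the indices that have a copy in this ball. This proves the first claim. The second is $\mathbb E\,\mathrm{Var}(F\mid\hat G)\le\mathrm{Var}F$.

(b) If $i\in J$, then $F(\sigma^J)$ does not involve the node $(i,\sigma_i)$. Integrating out this node and its edges gives $\mathbb E[F(\sigma^J)R]=0$. Only $J=\emptyset$ remains.

(c) By (4) and (a),
$$\mathbb E_\sigma\sum_{|S|=j}(\partial_SF)^2=4^j\sum_U\binom{|U|}j\hat F(U)^2\le(4b)^j\sum_{U\ne\emptyset}\hat F(U)^2 .$$
Since $b$ does not depend on $\sigma$, Cauchy–Schwarz with the weight $(4b)^j$ concludes. ∎

## B Stability: proofs of Theorem 1 and Proposition 1

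**Lemma 2 (Size of balls).** *In a graph drawn from the model on at most $2n$ nodes, $\mathbb E(1+\theta)^{|B_r(u)|}\le2$ for $\theta=(6\delta)^{-r}$.*

*Proof.* The left side is $1+\mathbb E\sum_S\theta^{|S|}$, the sum being over non-empty sets of nodes of the ball. Each such $S$ lies in a subtree $T$ of the graph, rooted at $u$ and of depth at most $r$, whose childless nodes all belong to $S$. Integrating out leaves one at a time shows that a given tree is present with probability at most $(\delta/n)^{|T|}$.

Let $y_m$ be the sum of $(\delta/n)^{|T|}\theta^{|S|}$ over all such pairs $(T,S)$ of depth at most $m$ in the complete graph. It suffices to show $y_r\le1$. We have $y_0=\theta$, and decomposing at the root gives
$$1+y_m\le(1+\theta)(1+\delta y_{m-1}/n)^{2n}\le\exp(\theta+2\delta y_{m-1}).$$
If $y_{m-1}\le\theta(6\delta)^{m-1}$ and $m\le r$, the exponent is at most $\theta(6\delta)^m/2\le1/2$. Since $e^z-1\le2z$ on $[0,1]$, we get $y_m\le\theta(6\delta)^m$. ∎

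**Lemma 3 (High-order terms).** *Let $F$ be $r$-local, $N_P(\tau)\le\varepsilon$ and $\eta=4(6\delta)^r\varepsilon^2\le1$. For every $k\ge1$,*
$$\Big|\sum_{|S|\ge k}\mathbb E[Fg_S]\Big|\le2\sqrt n\,\eta^{k/2}\,\mathrm{sd}(F).$$

*Proof.* The function $g_S$ depends only on the signs in $S$. By Lemma 1(b) and (4),
$$\mathbb E[Fg_S]=\mathbb E\Big[\hat F(S)\prod_{i\in S}\big(g(x_{i,+1})-g(x_{i,-1})\big)\Big].$$
The square of the product is at most $(4\varepsilon^2)^{|S|}=(\eta\theta)^{|S|}$. By Lemma 1(a), Cauchy–Schwarz and Lemma 2, the square of the sum is at most
$$\mathrm{Var}(F)\,\eta^k\,\mathbb E\sum_{S\text{ local}}\theta^{|S|}\le\mathrm{Var}(F)\,\eta^k\sum_{u\in\hat G}\mathbb E(1+\theta)^{|B_r(u)|}\le4n\eta^k\,\mathrm{Var}(F).\qquad∎$$

**Proof of Theorem 1.** Applying one group element to all the $x_i$ preserves the joint law of the graph and the latent variables. Therefore $\mathbb E[F\sum_ig(x_i)]=\mathbb E[F\sum_i\bar g_\tau(x_i)]$. The variables $\bar g_\tau(x_i)$ are centred and independent, so this is at most $\sqrt n\|\bar g_\tau\|\,\mathrm{sd}(F)$ in absolute value. Lemma 3 with $k=2$ bounds the rest of (3). ∎

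**Proof of Proposition 1.** Take i.i.d. pairs $(x_i,x_i')$ with marginals $P_\tau,P_{\tau'}$ and $\mathbb P(x_i\ne x_i')\le\varepsilon$. Build $G$ and $G'$ by thresholding the same uniform variables $\omega_{ij}$. Both are subgraphs of the Erdős–Rényi graph $\{\omega_{ij}\le\alpha_n\}$, which is independent of the latent variables. Balls refer to this graph.

Let $H=F(G)-F(G')$, and let $H^{-i}$ be the same quantity after deleting all edges at $i$. Then $\|H-H^{-i}\|\le4|B_r(i)|$, and $H=H^{-i}$ unless $x_u\ne x_u'$ for some $u\in B_{2r}(i)$. Apply Lemma 8 to the independent blocks $(x_i,x_i',(\omega_{ij})_{j<i})$, then Lemma 2 with $W\equiv1$:
$$\mathrm{Var}H\le16\,n\varepsilon\,\mathbb E|B_{2r}(1)|^3\le Cn\varepsilon(6n\alpha_n)^{6r}.$$
In the same way $\mathrm{Var}F\le4n\,\mathbb E|B_r(1)|^2\le Cn(6n\alpha_n)^{2r}$. We conclude with $n^2\mathcal W_2^2\le\|\mathbb EH\|^2+\mathrm{Var}H$ and $\|\mathbb EH\|\le\mathrm{SNR}_r(\tau,\tau')\,\mathrm{sd}(F)$. ∎

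## C Reduction to trees: upper bound in Theorem 2

Let $p=\delta/n$, so that $\alpha_nW=pK$. Let $\varepsilon=\max(N_P(\tau),N_P(\tau'))$ and fix an integer $k\ge2$. The notation $\tilde O$ hides factors $n^{o(1)}$ that do not depend on $F$. By assumption $r=o(\log n)$, and all factors $(\delta\log n)^{O(r)}$ or $r^{O(r)}$ are of this kind.

By (A), for any forest the measure $\prod_{uv}K(x_u,x_v)\prod_udP(x_u)$ is a probability. We call it the *forest measure*. Its components are independent, and its marginal on a subtree is the forest measure of that subtree. For a set $S$ of nodes of a tree $T$, let $c_{T,S}$ be the mean of $g_S$ under this measure. Then
$$|c_{T,S}|\le\varepsilon^{|S|},\qquad \mu_T=\sum_{S\supset\text{leaves}(T)}c_{T,S}.$$

**Truncation.** Let $\tilde\mu_T$ be the last sum restricted to $|S|\le k$. Define $\tilde{\mathcal D}$ like $\mathcal D_r$, with $\tilde\mu_T$ in place of $\mu_T$. Define $\mathcal D'$ like $\mathcal D_r$, keeping only trees with at most $k$ leaves.

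A tree in $\mathcal T_r$ with $\ell$ leaves has at most $\ell r$ edges. There are at most $4^{\ell r+1}$ such trees, and each satisfies $|\mu_T-\tilde\mu_T|\le2^{\ell r+1}\varepsilon^{\max(\ell,k+1)}$. The triangle inequality and a geometric sum over $\ell$ give
$$|\mathcal D_r-\tilde{\mathcal D}|+|\mathcal D_r-\mathcal D'|=\tilde O(\varepsilon^{k+1}).\tag{5}$$

**Replacing latent variables by edges.** For $S\subset[n]$, let $\mathcal T(S)$ be the set of subtrees $T$ of the complete graph on $[n]$ that are copies of elements of $\mathcal T_r$ and satisfy $\text{leaves}(T)\subset S\subset V(T)$. It is empty when $|S|=1$. Put
$$\xi_T=\prod_{uv\in T}\big(a_{uv}-pK(x_u,x_v)\big),\qquad \Xi_S=\sum_{T\in\mathcal T(S)}c_{T,S}\,\xi_T .$$
The key step is that a local statistic cannot tell $g_S$ from $\Xi_S$.

**Lemma 4.** *For $1\le j\le k$ and every $r$-local $F$,*
$$\Big|\sum_{|S|=j}\mathbb E[F(g_S-\Xi_S)]\Big|=\tilde O(\varepsilon^j)\,\mathrm{sd}(F).$$

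*Proof.* Every $i\in S$ has an incident edge in each $T\in\mathcal T(S)$, so $\Xi_S$ is centred on $S$. By Lemma 1(b) we may replace $F$ by $\partial_SF$ in each term.

*Step 1: localization.* Call the $2j$ copies of elements of $S$ *marked*. Let $G_S$ be the subgraph of $\hat G$ induced by the nodes that are selected or marked. Given $\sigma$, it is a sample of the model with $n+j$ nodes. Let $H_S$ be its subgraph induced by the nodes within distance $2r$ of a marked node. Let $E_S$ be the event that some ball of radius $r$ in $G_S$ contains a copy of every element of $S$.

All the graphs $G^{\sigma^J}$ with $J\subset S$ are induced subgraphs of $G_S$. Decompose $F$ as in the proof of Lemma 1(a). The term of a node cancels in $\partial_SF$ unless its ball in $G_S$ contains a copy of every element of $S$, and in that case the ball lies in $H_S$. Thus $\partial_SF=0$ outside $E_S$. Moreover, $(\sigma,H_S)$ determines $\partial_SF$, the event $E_S$, and
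$$M_S=\sum_{T\in\mathcal T(S)}c_{T,S}\,1\{T\subset G^\sigma\}.$$

Let $\Delta=\delta\log^3n$, and let $\Omega$ be the event that all degrees in $\hat G$ are at most $\Delta$. Each degree is $\mathrm{Bin}(2n-1,p)$, so $\mathbb P(\Omega^c)\le2n(2e\delta/\Delta)^\Delta\le e^{-\log^3n}$ for large $n$. Let $E_S'$ be the event that $E_S$ holds and that $H_S$ is a forest with $j+1$ components and degrees at most $\Delta$. Conditioning on $(\sigma,H_S)$ gives $\mathbb E[(\partial_SF)(g_S-\Xi_S)]=\mathbb E[(\partial_SF)R_S]$, where
$$R_S=1_{E_S}(M_S-\Xi_S)+1_{E_S'}\big(\mathbb E[g_S\mid\sigma,H_S]-M_S\big)+1_{E_S\setminus E_S'}(g_S-M_S).$$
We bound the three terms in turn.

*Step 2: on $\Omega$, $M_S-\Xi_S=\tilde O(\varepsilon^j/n)$.* Expand $\xi_T-1\{T\subset G^\sigma\}$ according to the non-empty set $J$ of edges on which the factor $-pK$ is chosen. Each term is bounded by $\alpha_n^{|J|}1\{T\setminus J\subset G^\sigma\}$.

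Fix the shape of $T$, the positions of the elements of $S$ in it, and $J$. There are $r^{O(r)}$ choices. The forest $T\setminus J$ has $|J|+1$ components. At least two of them contain a leaf of $T$, and hence a prescribed node. On $\Omega$ this forest therefore has at most $n^{|J|-1}\Delta^{kr}$ embeddings. The claim follows from $n^{|J|-1}\alpha_n^{|J|}=(\delta/\bar w)^{|J|}/n$. The same count with $J=\emptyset$, where the only component contains a prescribed node, gives $M_S=\tilde O(\varepsilon^j)$ on $\Omega$.

*Step 3: on $E_S'$, $\mathbb E[g_S\mid\sigma,H_S]-M_S=\tilde O(\varepsilon^j/n)$.* Let $V$ be the node set of $H_S$, so that $|V|=\tilde O(1)$. Let $V^\circ$ be the set of nodes at distance less than $2r$ from a marked node. Observing $H_S$ amounts to observing the graph induced on $V$ and the absence of edges between $V^\circ$ and the rest of $G_S$. The conditional density of $(x_u)_{u\in V}$ is thus proportional to
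$$\prod_{uv\in H_S}K(x_u,x_v)\prod_{\substack{uv\notin H_S\\u,v\in V}}\big(1-pK(x_u,x_v)\big)\Big[\int\prod_{u\in V^\circ}\big(1-pK(x_u,y)\big)dP(y)\Big]^{n+j-|V|}.$$
The second product is $1+\tilde O(1/n)$. By (A), the integral is $1-p|V^\circ|+O(\alpha_n^2|V|^2)$, so the last factor is a constant times $1+\tilde O(1/n)$. The conditional law is therefore within $\tilde O(1/n)$ of the forest measure of $H_S$ in total variation. It remains to check that $g_S$ has mean exactly $M_S$ under the forest measure.

Each of the $j+1$ components contains a marked node, and one component $\mathcal C$ contains a copy of every element of $S$. So $\mathcal C$ contains exactly $j$ marked nodes, and every other component contains exactly one. There are two cases.

- Suppose $j\ge2$ and all marked nodes of $\mathcal C$ are selected. The smallest subtree $T$ of $\mathcal C$ that contains them lies in a ball of radius $r$ and consists of selected nodes. It is the only element of $\mathcal T(S)$ present in $G^\sigma$. The mean of $g_S$ is $c_{T,S}=M_S$.
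- Otherwise, some selected marked node is the only marked node of its component. The mean of $g_S$ is zero because $\int g\,dP=0$, and $M_S=0$ as well.

*Step 4: $\mathbb P(\Omega\cap E_S\setminus E_S')=\tilde O(n^{-j})$.* On $E_S$, the graph $H_S$ has at most $j+1$ components. If it is not a forest with exactly $j+1$ components, it has at least $|V|-j$ edges. A breadth-first forest rooted at the marked nodes has $|V|-2j$ edges, so at least $j$ edges lie outside it.

Take $j$ of these edges, together with the marked nodes and the forest paths from their endpoints to the roots. We obtain a subgraph with $m\le4rj$ unmarked nodes and $m+j$ edges. There are $r^{O(r)}$ shapes, and each occurs with probability at most $n^m\alpha_n^{m+j}=\tilde O(n^{-j})$.

*Conclusion.* On $\Omega$ we have $b=\tilde O(1)$, and $E_S$ holds for at most $2nb^j$ sets $S$. Steps 2 to 4 give
$$\mathbb E\Big[1_\Omega(4b)^j\sum_{|S|=j}R_S^2\Big]=\tilde O\big(n\cdot\varepsilon^{2j}n^{-2}+n^j\cdot n^{-j}\varepsilon^{2j}\big)=\tilde O(\varepsilon^{2j}).$$
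Outside $\Omega$, the crude bounds $b\le2n$ and $|R_S|\le\varepsilon^jn^{O(r)}$ give a contribution of at most $\varepsilon^{2j}n^{O(r)}e^{-\log^3n}=o(\varepsilon^{2j})$. Lemma 1(c) concludes. ∎

**Proof of the upper bound.** Choose $k$ with $(k+1)\beta>1/2$. In (3), apply Lemma 3 to the sets of size at least $k+1$ and Lemma 4 to the others. Uniformly in $F$,
$$\mathbb E_\tau F-\mathbb EF=\mathbb E[Fu_\tau]+o(1)\,\mathrm{sd}(F),\qquad u_\tau=\sum_{1\le|S|\le k}\Xi_S=\sum_T\tilde\mu_T(\tau)\,\xi_T .$$
The last sum is over labelled copies of elements of $\mathcal T_r$.

Given the latent variables, the edges are independent. Hence the $\xi_T$ are centred and orthogonal, with $\mathbb E\xi_T^2\le p^{|T|}$. A tree has at most $n^{|T|+1}/|\mathrm{Aut}\,T|$ labelled copies, so $\mathbb E(u_\tau-u_{\tau'})^2\le n\tilde{\mathcal D}^2$. Cauchy–Schwarz and (5) give $\mathrm{SNR}_r(\tau,\tau')\le\sqrt n\,\mathcal D_r+o(1)$. ∎

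## D Centred tree counts: lower bound in Theorem 2

Let $X_T$ be the number of homomorphisms from the tree $T$ to the graph that are *locally injective*, that is, injective on the neighbours of each node. For a single node, $X_T=n$. Define $Y_T=X_T-n\delta$ if $T$ is a single edge, and for $|T|\ge2$,
$$Y_T=\sum_{J\subset\text{leaves}(T)}(-\delta)^{|J|}X_{T-J}.$$

**Lemma 5 (Realization).** *For each $n$, any finite linear combination of the $Y_T$, $T\in\mathcal T_r$, is the output of a GCN of range $r$ on all graphs with $n$ nodes.*

*Proof.* Let $\chi_1(v)$ be the degree of $v$. Let $\chi_{s+1}(v)$ consist of $\chi_s(v)$ and the multiset of the $\chi_s(u)$, $u\sim v$. For fixed $n$ these colours take finitely many values. Layers of order zero form a ReLU perceptron acting on each node, and such a perceptron can interpolate any non-negative vector values on a finite set.

Suppose the current signal is an injective function of $\chi_s(v)$, which is true of the input for $s=1$. Use layers of order zero to produce $(e_{\chi_s(v)},\sqrt{\deg v}\,e_{\chi_s(v)})$, where $e_\chi$ is a one-hot vector. Keep the first block and apply $L$ to the second, which becomes $(\deg v)^{-1/2}\sum_{u\sim v}e_{\chi_s(u)}$, or zero if $v$ is isolated. The result is an injective function of $\chi_{s+1}(v)$.

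After $r-1$ such steps, the network can output the average of any function of $\chi_r(v)$. Root $T-J$ at a centre. Locally injective homomorphisms sending the root to $v$ correspond to root-preserving embeddings into the tree of non-backtracking walks of length at most $r$ from $v$. By Lemma 7, their number is a function of $\chi_r(v)$. ∎

**Lemma 6 (Moments).** *Assume (A) and $N_P(\tau)\le\varepsilon\le1$. There is a constant $C$, depending only on $\bar w$, such that with $\Lambda_m=C^{m+1}(\delta+m)^m$, for all trees $T,T'$ with at least one edge,*
$$|\mathbb E_\tau Y_T-n\delta^{|T|}\mu_T(\tau)|\le\Lambda_{|T|},$$
$$\big|\mathrm{Cov}_\tau(Y_T,Y_{T'})-1_{T\cong T'}\,n\delta^{|T|}|\mathrm{Aut}\,T|\big|\le(1+n\varepsilon^2)\Lambda_{|T|+|T'|}.$$

*Proof.* The constant $C$ may increase from line to line. Under $P_\tau$, a given copy of a tree $T$ is present with probability $p^{|T|}s_T$, where $s_T=\sum_{S\subset V(T)}c_{T,S}$. Singletons contribute zero, so $s_T=1+O(2^{|T|}\varepsilon^2)$. We use two counting facts. The falling factorial satisfies $0\le n^v-(n)_v\le v^2n^{v-1}$. A set of $s$ points has at most $2^ss^{s-v}$ partitions into $v$ blocks.

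*Images with a cycle.* Consider maps of one or two trees, with $m$ edges in total, whose joint image is connected and contains a cycle. If the image has $v$ nodes, it has at least $v$ edges. So $v\le m$, and the image is present with probability at most $\alpha_n^v$. For two trees, the product of the two separate probabilities obeys the same bound. Summing over the ways of identifying nodes, these maps contribute at most
$$\sum_{v\le m}2^{m+2}(m+2)^{m+2-v}(\delta/\bar w)^v\le\Lambda_m .$$

*Mean.* A locally injective map sends paths to non-backtracking walks, so it is injective whenever its image is a tree. Hence $\mathbb E_\tau X_T=n\delta^{|T|}s_T+O(\Lambda_{|T|})$. Deleting a leaf amounts to replacing its factor $1+g$ by $1$ in the integral $s_T$. Therefore $\sum_J(-1)^{|J|}s_{T-J}=\mu_T$ when $|T|\ge2$. For a single edge, $s_T-1=\mu_T$. This proves the first bound.

*Covariance.* Let $m=|T|+|T'|$. Maps with disjoint images give independent indicators, and unions containing a cycle were treated above. The remaining pairs consist of two injective maps whose union is a tree. Such a pair identifies a subtree of $T$ with a subtree of $T'$ through an isomorphism $\psi$. If these subtrees have $i$ edges, there are at most $2^{m+2}(m+2)^{i+1}$ choices of $\psi$, and each contributes
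$$(n)_{m+1-i}\big(p^{m-i}s_{T\cup_\psi T'}-p^ms_Ts_{T'}\big).$$
For $i=0$ this is $O(C^mn\varepsilon^2\delta^m)$. For $i\ge1$ it is $n\delta^{m-i}+O\big(C^m(n\varepsilon^2\delta^{m-i}+\delta^{m-i+1})\big)$. Summing,
$$\mathrm{Cov}_\tau(X_T,X_{T'})=n\sum_{\psi:\ i(\psi)\ge1}\delta^{m-i(\psi)}+O\big((1+n\varepsilon^2)\Lambda_m\big).$$
This also holds, trivially, when one of the trees is a single node.

Now expand $Y_T$ and $Y_{T'}$. The errors add up to $O((1+n\varepsilon^2)\Lambda_m)$. The term $n\delta^{m-i(\psi)}$ is multiplied by $\sum_J(-1)^{|J|}$, where $J$ ranges over the sets of leaves of $T$ outside the domain of $\psi$. This sum vanishes unless the domain contains every leaf, that is, unless it is all of $T$. When $T$ is a single edge, the domain is $T$ automatically. The same applies to $T'$, so only isomorphisms $T\to T'$ remain. ∎

**Proof of the lower bound.** Keep $k$ with $(k+1)\beta>1/2$. By (5), $\sqrt n\,\mathcal D'=\sqrt n\,\mathcal D_r+o(1)$, so we may assume $\mathcal D'>0$. Let
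$$F=\sum_T\frac{\mu_T(\tau)-\mu_T(\tau')}{|\mathrm{Aut}\,T|}\,Y_T,$$
where $T$ ranges over the elements of $\mathcal T_r$ with at most $k$ leaves. By Lemma 5, $F$ is the output of a GCN of range $r$. The sum has $n^{o(1)}$ terms, each coefficient is at most $\mathcal D'$ in absolute value, and $\Lambda_{2kr}=n^{o(1)}$. Lemma 6 gives
$$\mathbb E_\tau F-\mathbb E_{\tau'}F=n\mathcal D'^2+\tilde O(\mathcal D').$$
It also shows that the variance of $F$, under each of $P$, $P_\tau$ and $P_{\tau'}$, is
$$n\mathcal D'^2+\tilde O\big((1+n\varepsilon^2)\mathcal D'^2\big)=(1+o(1))\,n\mathcal D'^2 .$$
The ratio of the mean difference to any of the three standard deviations is thus $(1+o(1))\sqrt n\,\mathcal D'+o(1)$. This proves the lower bound and the separation claim, and completes the proof of Theorem 2. ∎

## E Thresholds: proofs of the corollaries and of Theorem 3

**Proof of Corollary 1.** Apply (5) with $k=2$, noting that $\tilde O(\sqrt n\,\varepsilon^3)=o(1)$. The trees in $\mathcal T_r$ with two leaves are the paths of length $\ell\le2r$. Each has two automorphisms and $\tilde\mu_T=\langle g,\mathcal L^\ell g\rangle$. ∎

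**Proof of Corollary 2.** Expand $c_{T,S}$ in Fourier modes. The forest measure is translation-invariant, so only products of total frequency zero contribute. A product changes sign between $\tau_+$ and $\tau_-$ only if it has an odd number of factors of frequency $\pm(k-1)$. To have total frequency zero, it then needs at least $k-1$ factors of frequency $\pm1$. Hence $c_{T,S}$ is the same for $\tau_+$ and $\tau_-$ when $|S|<k$.

Trees with at most $k$ leaves have at most $kr$ edges, so $\tilde{\mathcal D}=O(t^k\delta^{kr/2})$. For the tree made of $k$ paths of length $r$ joined at one end, $\tilde\mu_T=\int(\mathcal L^rg)^k\,dP$, and
$$\tilde\mu_T(\tau_+)-\tilde\mu_T(\tau_-)=2^{2-k}k\,t^k\lambda_1^{r(k-1)}\lambda_{k-1}^r .$$
Thus $\tilde{\mathcal D}\asymp t^k\delta^{kr/2}$. The error $\tilde O(t^{k+1})$ in (5) is negligible, and Theorem 2 gives the threshold. ∎

**Proof of Theorem 3.** The assumptions give $r=O(\log n/\log\log n)$. Hence $C^r=n^{o(1)}$ for every constant $C>0$, and $4r\le\delta$ for large $n$. By (1), $N_P(\tau)=O(n^{-\beta})$.

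If $\beta>1/2$, then $\mathrm{SNR}_r(\tau)\to0$ by (2). If $\beta>1/4+\gamma/2$, Theorem 1 applies with $\bar g_\tau=0$ and gives $\mathrm{SNR}_r(\tau)\le n^{1/2+\gamma-2\beta+o(1)}\to0$.

Now let $\beta<\beta^*$, let $T$ be the path with $2r$ edges, and let $f=\operatorname{div}h$. By (1),
$$\mu_T(\tau)=n^{-2\beta}\|\mathcal L^rf\|^2+O(C^rn^{-3\beta}).$$
Jensen's inequality for the spectral measure of the self-adjoint contraction $\mathcal L$ gives $\|\mathcal L^rf\|\ge\|f\|(\|\mathcal Lf\|/\|f\|)^r$. Therefore $\mu_T(\tau)=n^{-2\beta+o(1)}$.

We have $\Lambda_{2r}=n^{2\gamma+o(1)}$ and $\Lambda_{4r}=n^{4\gamma+o(1)}$. Since $\beta<1/2$, Lemma 6 yields
$$\mathbb E_\tau Y_T-\mathbb EY_T=n^{1+2\gamma-2\beta+o(1)},$$
and bounds the standard deviation of $Y_T$ under both models by
$$n^{1/2+\gamma+o(1)}+n^{1/2+2\gamma-\beta+o(1)}.$$
The first term is negligible compared to the mean difference because $\beta<1/4+\gamma/2$, and the second because $\beta<1/2$. By Lemma 5, $Y_T$ is the output of a GCN of range $r$. ∎

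## F Third-party results

**Lemma 7 (Colour refinement and universal covers [18]).** *If two nodes, possibly in different graphs, have the same colour $\chi_r$, then their rooted trees of non-backtracking walks of length at most $r$ are isomorphic.*

**Lemma 8 (Efron–Stein inequality [19, Theorem 3.1], applied to each coordinate).** *Let $H$ be a square-integrable vector-valued function of independent variables $\zeta_1,\dots,\zeta_n$. For each $i$, let $H^{-i}$ be any square-integrable function of $(\zeta_j)_{j\ne i}$. Then $\mathbb E\|H-\mathbb EH\|^2\le\sum_i\mathbb E\|H-H^{-i}\|^2$.*
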